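\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Sampling Graphs with Fixed Degree Sequences:\\ A Short Proof of Uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Null models for networks are often sampled by repeatedly swapping the ends of two edges, which randomizes a graph while keeping its degrees. Fosdick, Larremore, Nishimura and Ugander proved that suitably specified swap chains converge to the uniform distribution on simple graphs, multigraphs and loopy multigraphs, with either stubs or vertices labeled. We give a short, self-contained proof for all six spaces and every degree sequence. The substantial step is to show that swaps connect each space. For simple graphs this is usually done by reduction to a canonical graph or by an analysis of alternating circuits, and multigraphs receive a separate argument. We treat both at once by comparing two rows of the difference of two adjacency matrices. The comparison immediately produces a legal swap that brings the graphs closer together.
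\end{abstract}

\section{Introduction}\label{sec:intro}

To decide whether a feature of a network is explained by its degrees, one compares the network with graphs drawn uniformly from those with the same degrees. The answer depends on which graphs are admitted and on when two of them count as different. Fosdick, Larremore, Nishimura and Ugander \cite{FLNU} organized these choices into graph spaces and justified a Markov chain sampler for six of them. Their main result, Theorems 1--3 of \cite{FLNU}, is that each of these chains is ergodic with a uniform stationary distribution.\footnote{Numbered statements and algorithms of \cite{FLNU} are cited from the arXiv version.}

Their proof has ten lemmas. One of them, the connectivity of the space of simple graphs, is quoted from the literature. In this paper we prove the same result with four short lemmas, connectivity included. The only outside result we use is the convergence theorem for finite Markov chains.

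\subsection{Basic definitions}

Fix a finite vertex set $V$ and a degree sequence $\{k_i\}_{i\in V}$, and let $M=\frac12\sum_i k_i$ be the number of edges. We assume $M\ge2$, since otherwise each space below has at most one element.

\begin{definition}[Vertex-labeled graph]
A \underline{vertex-labeled graph} $G$ is a multiset of unordered pairs $uv$ of vertices, called edges, in which vertex $i$ occurs $k_i$ times. A self-loop $uu$ counts as two occurrences of $u$.
\end{definition}

\begin{definition}[Stub-labeled graph]
Give each vertex $i$ its own set of $k_i$ stubs. A \underline{stub-labeled graph} is a partition of the $2M$ stubs into pairs, called edges. Replacing each stub by its vertex gives the underlying vertex-labeled graph. Graphs with the same underlying graph are \underline{stub-isomorphic}.
\end{definition}

Every vertex-labeled graph underlies some stub-labeled graph. The \emph{ends} of an edge are its two vertices in the first setting and its two stubs in the second. In both settings $G_e$ denotes the multiplicity of the edge $e$ in $G$.

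The space of \emph{loopy multigraphs} contains all vertex-labeled graphs, the space of \emph{multigraphs} contains those without self-loops, and the space of \emph{simple graphs} contains those with neither self-loops nor repeated edges. Each has a stub-labeled counterpart, in which membership is decided by the underlying graph. These are the six spaces of the theorem.

\subsection{A brief history of connectivity proofs}\label{sec:history}

Edge swaps go back to Petersen \cite{Petersen}. That they connect the simple graphs with given degrees has been proved many times, for instance in \cite{FHM,Berge,Taylor}. The corresponding results for multigraphs and loopy multigraphs are due to Hakimi \cite{Hakimi2} and to Eggleton and Holton \cite{EH}. The proofs for simple graphs that we know follow two routes.

\emph{Canonical graphs.} The textbook proof \cite{Berge,West} sorts the vertices by degree. An inner induction rewires both graphs until a vertex of largest degree is adjacent to the vertices of next largest degrees. That vertex is then deleted, and an outer induction handles the remainder. Each rewiring uses the observation of Havel \cite{Havel} and Hakimi \cite{Hakimi1} that a vertex of larger degree has a neighbor that a vertex of smaller degree lacks.

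\emph{Alternating circuits.} The second route works in the symmetric difference of the two graphs and also gives information about the number of swaps needed \cite{Will,BM,EKM,BI}. Berger and M\"uller-Hannemann \cite[Proposition 2.2 and Lemma 2.3]{BM} find an alternating path with three edges and distinguish four cases for the pair that closes it, one of which has four further subcases. Erd\H{o}s, Kir\'aly and Mikl\'os \cite[Lemmas 3.3 and 3.5]{EKM} first establish the structure of a maximum decomposition into alternating circuits and then shorten the circuits one at a time.

Our argument borrows from both routes. We shrink the distance between two graphs by swapping in whichever of them allows it, as in \cite{EKM}, in \cite[Lemma 6]{FLNU}, and in the distance-reducing Markov bases of Takemura and Aoki \cite{TA}. We find the swap by a pigeonhole step of Havel--Hakimi type. The change is that we apply this step to the \emph{difference} of the two adjacency matrices. All rows of that matrix have the same sum, so there is nothing to sort, and the swap it selects is automatically legal in one of the two graphs. What remains is a single induction with no canonical graph, vertex deletion or circuits. Its only case distinction is a symmetry, and it covers simple graphs and multigraphs together. We have not seen this proof elsewhere, although the statement is classical. Our other three lemmas condense arguments of \cite{FLNU}.

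\medskip
\noindent{\bf Organization.} Section~\ref{sec:mcmc} defines the sampler and contains the whole proof. Section~\ref{sec:other} records consequences for related samplers and spaces, and Section~\ref{sec:conclusions} concludes.

\section{Markov chain Monte Carlo sampling}\label{sec:mcmc}

We first write the samplers of \cite{FLNU} as one algorithm. We then check that its transition matrix is symmetric, irreducible and aperiodic, and assemble these properties in Theorem~\ref{thm:main}.

\subsection{One chain for six spaces}

\begin{definition}[Double edge swap]
A \underline{double edge swap} takes two edges $ab$ and $cd$, possibly parallel copies, and replaces them either by $ac,bd$ or by $ad,bc$. We write the first of these as $ab,cd\leadsto ac,bd$.
\end{definition}

Thus four ends can be paired in three ways, and a swap passes from any one of the pairings to any other. In particular, swaps preserve degrees and can be undone.

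\begin{definition}[Graph of graphs]
The \underline{graph of graphs} of a space has the members of the space as its vertices. Two distinct members are adjacent if a swap turns one into the other.
\end{definition}

Following \cite{FLNU}, we write $\mathcal G^{vert}_{l,m}$, $\mathcal G^{vert}_{m}$ and $\mathcal G^{vert}_{s}$ for the graphs of vertex-labeled loopy multigraphs, multigraphs and simple graphs, and use the superscript $stub$ for their counterparts.

A \emph{proposal} at $G$ is a choice of two of its $M$ edges together with one of their two swaps, so there are $M(M-1)$ proposals. If the chosen edges are $e$ and $f$, put
\[
\alpha=\begin{cases}G_eG_f&\text{if } e\ne f,\\[2pt] \binom{G_e}{2}&\text{if } e=f,\end{cases}
\qquad\qquad
\beta=\begin{cases}2&\text{if $e$ or $f$ has two equal ends},\\[2pt] 1&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[H]
\caption{one step of the swap chain}\label{alg:swap}
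\begin{algorithmic}
\REQUIRE one of the six spaces, and a graph $G$ in it
\STATE draw a uniformly random proposal at $G$, and let $H$ be its result
\IF{$H$ belongs to the space}
\STATE move to $H$ with probability $1/(\alpha\beta)$, and otherwise stay at $G$
\ELSE
\STATE stay at $G$
\ENDIF
\end{algorithmic}
\end{algorithm}

On a vertex-labeled space this is Algorithm 2 of \cite{FLNU}, the chain of their Theorem 3. On a stub-labeled space all ends are distinct, so $\alpha=\beta=1$. It is then their Algorithm 1, the random walk of their Theorems 1 and 2. Let $P$ denote the transition matrix.

\subsection{Symmetry}

The acceptance probability is the reciprocal of the number of proposals that make the same move.

\begin{lemma}\label{lem:sym}
For distinct $G$ and $H$ in the space, $P(G,H)=\frac1{M(M-1)}$ if they are adjacent, and $P(G,H)=0$ otherwise. In particular, $P$ is symmetric.
\end{lemma}

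\begin{proof}
Only adjacent graphs need attention, so let $ab,cd\leadsto ac,bd$ turn $G$ into $H$. If an inserted edge equaled a removed edge, the other two edges would have the same ends, giving $H=G$. Hence nothing cancels, and $G$ and $H$ determine which edges are removed. Copies of these edges can be chosen in $\alpha$ ways. Their other swap, which inserts $ad,bc$, also gives $H$ exactly when $ac=ad$ or $ac=bc$, that is, when $c=d$ or $a=b$. So $\alpha\beta$ proposals lead to $H$, and each is accepted with probability $1/(\alpha\beta)$.
\end{proof}

\subsection{Connectivity}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:rows}
$\mathcal G^{vert}_{s}$ and $\mathcal G^{vert}_{m}$ are connected.
\end{lemma}

\begin{proof}
Identify graphs with their adjacency matrices, whose entries lie between $0$ and $r$, where $r=1$ for simple graphs and $r=\infty$ for multigraphs. Given $G\neq H$, we find a swap in one of them that stays in the space and lowers $\delta=\sum_{i<j}|G_{ij}-H_{ij}|$. Since swaps can be undone, the lemma follows by induction on $\delta$.

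The nonzero symmetric matrix $D=G-H$ has zero diagonal and zero row sums. So there are distinct vertices $v,x,y$ with
\begin{equation}\label{eq:v}
D_{vx}>0>D_{vy}.
\end{equation}
Subtract row $x$ from row $y$. The resulting entries sum to zero, those in columns $x$ and $y$ cancel each other, and the one in column $v$ is negative. Hence a fourth vertex $z$ satisfies
\begin{equation}\label{eq:z}
D_{yz}>D_{xz}.
\end{equation}
It follows that $G_{yz}>G_{xz}$ or $H_{xz}>H_{yz}$. Interchanging $G$ with $H$ and $x$ with $y$ preserves \eqref{eq:v} and \eqref{eq:z} and exchanges these alternatives, so we may assume $G_{yz}>G_{xz}$. Together with \eqref{eq:v}, this gives $G_{vx},G_{yz}>0$ and $G_{vy},G_{xz}<r$. Therefore the swap
\[
vx,\,yz\leadsto vy,\,xz
\]
can be made in $G$ and stays in the space. It lowers each of $|D_{vx}|$ and $|D_{vy}|$ by one. It also moves one unit from $D_{yz}$ to the smaller integer $D_{xz}$, which cannot raise $|D_{yz}|+|D_{xz}|$. So $\delta$ falls by at least $2$.
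\end{proof}

For simple graphs, a pair $xz$ lying in $G$ but not in $H$ would block the swap in $G$ and its reverse in $H$. This is the difficult third case of \cite[Lemma 2.3]{BM}. Choosing $z$ by \eqref{eq:z} ensures that it never arises.

The remaining four spaces need only the fact that transpositions generate all permutations.

\begin{lemma}\label{lem:conn}
All six graphs of graphs are connected.
\end{lemma}

\begin{proof}
Transposing two stubs $s,t$ in a stub-labeled graph does nothing if $st$ is an edge, and otherwise is the swap $ss',tt'\leadsto st',ts'$. List the edges of two stub-labeled graphs as $s_1s_2,\,s_3s_4,\dots$ and $t_1t_2,\,t_3t_4,\dots$. The permutation $s_i\mapsto t_i$ carries the first graph to the second and is a product of transpositions. Thus $\mathcal G^{stub}_{l,m}$ is connected, and forgetting stub labels shows that $\mathcal G^{vert}_{l,m}$ is too.

If the two graphs are stub-isomorphic, write the lists so that $s_i$ and $t_i$ belong to the same vertex for every $i$. The permutation is then a product of transpositions within vertices, and these leave the underlying graph unchanged. So stub-isomorphic graphs are joined within any space that contains them. Finally, a swap in a vertex-labeled graph can be performed on any stub labeling of it. To join two members of $\mathcal G^{stub}_{s}$ or $\mathcal G^{stub}_{m}$, follow the path between their underlying graphs given by Lemma~\ref{lem:rows}, and finish within the stub-isomorphism class of the target.
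\end{proof}

\subsection{Aperiodicity and uniformity}

\begin{lemma}\label{lem:aper}
From any graph $G$ in the space, the chain can return to $G$ in two steps and in three steps.
\end{lemma}

\begin{proof}
Fix two edges of $G$, and let $G,G',G''$ be the graphs, not necessarily distinct, given by the three pairings of their ends. If $G'$ or $G''$ lies outside the space, then $P(G,G)>0$. Otherwise both $G\to G'\to G$ and $G\to G'\to G''\to G$ have positive probability.
\end{proof}

Recall that an irreducible, aperiodic chain on a finite set is called \emph{ergodic}. Such a chain has exactly one stationary distribution and converges to it from every initial state \cite[Corollary 1.17 and Theorem 4.9]{LPW}.

\begin{theorem}[Theorems 1--3 of \cite{FLNU}]\label{thm:main}
Fix any degree sequence and any nonempty space of simple graphs, multigraphs or loopy multigraphs with those degrees, either stub-labeled or vertex-labeled. The chain of Algorithm~\ref{alg:swap} is ergodic, and its stationary distribution is uniform on the space.
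\end{theorem}

\begin{proof}
The chain is irreducible by Lemmas~\ref{lem:sym} and~\ref{lem:conn}, and aperiodic by Lemma~\ref{lem:aper}. Since $P$ is symmetric, its columns sum to one, so the uniform distribution is stationary.
\end{proof}

\section{Other samplers and other spaces}\label{sec:other}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\emph{Faster acceptance.} Let $N(G,H)$ be the number of proposals at $G$ that lead to $H$. The supplement to \cite{FLNU} accepts a move with the Metropolis probability $\min\{1,N(H,G)/N(G,H)\}$. For $G\neq H$ this gives
\[
P(G,H)=\frac{\min\{N(G,H),\,N(H,G)\}}{M(M-1)},
\]
which is again symmetric and positive exactly on adjacent pairs. Lemmas~\ref{lem:conn} and~\ref{lem:aper} still apply, so the theorem holds for this sampler as well.

\emph{Path lengths and mixing times.} In Lemma~\ref{lem:rows} each swap lowers $\delta$ by at least $2$, and the last one lowers it from $4$ to $0$. Distinct members of $\mathcal G^{vert}_{s}$ or $\mathcal G^{vert}_{m}$ are therefore joined by at most $\delta/2-1\le M-1$ swaps. For simple graphs this recovers the bound of \cite[Lemma 2.3]{BM}. Our argument gives no polynomial bound on mixing times. For a lazy swap chain on simple graphs, such a bound for every degree sequence is the subject of the recent and much longer preprint \cite{OpenAI}.

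\emph{Bounded multiplicities.} The proof of Lemma~\ref{lem:rows} works unchanged for every integer $r\ge1$, that is, for the loop-free graphs with multiplicities at most $r$ studied by Chungphaisan \cite{Chung}. Hence Theorem~\ref{thm:main} holds for these spaces too, under either labeling.

\emph{Self-loops without multiedges.} These spaces are excluded from the theorems of \cite{FLNU} and from ours, because swaps need not connect them. For degrees $2,2,2$, no swap within the space leads from the triangle to three self-loops \cite{FLNU}. Nishimura \cite{Nishimura} determines when such a space is disconnected.

\section{Conclusions}\label{sec:conclusions}

The six swap samplers are correct for the same three reasons. The acceptance rule cancels the number of ways to propose a move, which makes the chain symmetric. The three pairings of four ends make it aperiodic. Swaps connect the space, by a permutation of stubs when all graphs are allowed and by a comparison of two rows of $G-H$ when self-loops are forbidden. That comparison proves the classical connectivity theorems for simple graphs and multigraphs together, so the correctness of the samplers can be checked in full without quoting either.

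\end{document}
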